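# WARING RANK AND THE HEAD COMPLEXITY OF COUNTING TASKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One attention layer with $H$ heads and a degree-$D$ polynomial readout computes a symmetric function of bits exactly when $DH$ reaches its threshold degree. Counting arguments show that this law fails in general, but do not say what replaces it. We answer this question for tasks that depend on several token frequencies, over any fixed alphabet and on long inputs. We first prove a symmetrization theorem that preserves both $H$ and $D$. It gives an exact algebraic criterion for computability, and shows that positional embeddings save no heads on an order-invariant frequency task. For scale-invariant tasks and a linear readout, we then identify the head count, within a factor of two, with a border Waring rank. This yields exact values at unbounded dimension and precision. The parity of $T$ majorities has threshold degree $T$ and requires exactly $2^{T-1}$ heads. The sign of the permutation that ranks $k$ symbols by frequency requires exactly $k!/2$ heads. At readout degree $D\le T/2$, the parity of $T$ majorities requires $D\,2^{T/D}$ heads up to a factor polynomial in $T/D$. Finally, simulating $H$ heads with joint embeddings by heads with additive embeddings costs $2^H$ heads in the worst case, up to a factor $O(H)$.

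## 1 INTRODUCTION

The number of heads is a basic resource of an attention layer (Vaswani et al., 2017). Its role is now well understood for symmetric Boolean functions. If such a function has threshold degree $T$, then $H$ heads and a degree-$D$ readout compute it if and only if $DH\ge T$ (Anonymous, 2026; Hsu & Xu, 2026). The answer does not depend on the dimension, the precision, or the way positions are embedded.

Much less is known beyond this class. Anonymous (2026) extends the law to symmetric juntas, proves by counting that it fails for other functions, and asks for an explicit witness. Viswanathan et al. (2026) give a ten-bit function of threshold degree two that needs at least three heads with additive embeddings. We are not aware of a larger explicit gap in the literature, or of a proposed quantity to take the place of threshold degree.

A symmetric function of bits depends on one count. We study tasks that depend on several counts, either because the alphabet is larger or because the input is divided into blocks. We fix the decision rule and let the input length grow. The resulting head count is governed by the *rank* of a polynomial describing the rule, in the sense of decompositions into powers of linear forms. In one variable this rank is essentially the degree. In several variables it can be exponentially larger.

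### 1.1 Our Contributions

**An exact criterion.** For every frequency rule and every $(D,H)$, computability on long inputs is equivalent to the existence of one polynomial in an explicit finite-dimensional family (Theorem 1). Necessity holds even if the embeddings, dimension and precision change arbitrarily with the length. Sufficiency needs no positional information except the index of a block.

**Heads and Waring rank.** For a scale-invariant rule, let $W$ be the least padded border Waring rank of a form having the signs of the rule. The optimal number $H$ of heads with a linear readout satisfies $H\le W\le 2H+1$ (Theorem 2). In several cases we obtain the exact value (Theorem 3).

| Task | Threshold degree | Heads at $D=1$ |
|---|---|---|
| Parity of $T$ bits (known) | $T$ | $T$ |
| Parity of $T$ majorities | $T$ | $2^{T-1}$ |
| Sign of the frequency ranking of $k$ symbols | $\le\binom k2$ | $k!/2$ |
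| Sign of the inner product of two lists of $s$ vote margins | $\le 2$ | $s+1$ |

**An exponential head–degree law.** For the parity of $T$ majorities, the head count is exactly $T-D+1$ when $T/2\le D\le T$, and is $D\,2^{T/D}/(T/D)^{O(1)}$ when $D\le T/2$ (Theorem 4). Threshold degree would predict $\lceil T/D\rceil$.

**The cost of additive embeddings.** With a linear readout, $H2^{H-1}$ additive heads can always replace $H$ joint heads, and an explicit function needs $2^{H-2}$ (Theorem 5). The previous simulation used $O(n^H)$ heads on $n$ bits (Rajaraman et al., 2026).

The exact values hold for all sufficiently long inputs, and our proof gives no useful bound on that length. Appendix A shows separately that $2^{\Omega(T)}$ heads are already necessary at length $2^{O(T)}$. We do not obtain a lower bound that is superpolynomial in the input length, and we do not settle inner product modulo two.

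### 1.2 Our Techniques

Clearing the softmax denominators turns a layer into a polynomial. Classical symmetrization preserves the degree of this polynomial but destroys its decomposition into heads. A law of large numbers does not repair this. Heads may concentrate on a few positions, and at unbounded precision their mean contributions may cancel.

We instead extend the polynomial to fractional inputs in a particular way. We reserve $o(n)$ positions that can imitate the effect of all other positions on the denominators, and arrange them in a binary tree. Differential equations along this tree force the value at a fractional input to be close to an average of values at genuine inputs. The error is measured relative to the output of the whole layer, so cancellation between heads does no harm.

We then expand the symmetrized layer at a singular point of the decision boundary. Each head contributes a limit of two powers of linear forms, while the lowest nonzero term must vanish on the boundary. Counting partial derivatives gives the lower bounds. For additive embeddings we expand at a complex point.

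## 2 MODEL AND PRELIMINARIES

**Attention layer.** Let $\Sigma$ be an alphabet of size $k\ge2$. Head $h$ assigns a weight $r_h(a,i)>0$, the exponential of its score, and a value vector $v_h(a,i)$ to symbol $a$ at position $i$. On $x\in\Sigma^n$ it outputs

$$\mathrm{Att}_h(x)=\frac{\sum_i r_h(x_i,i)\,v_h(x_i,i)}{\sum_i r_h(x_i,i)}.$$

The layer outputs $F(x)=g(\sum_{h=1}^H\mathrm{Att}_h(x))$, where $g$ is a polynomial of degree at most $D$. It *computes* a possibly partial $\pm1$-valued function $f$ if $f(x)F(x)>0$ on the domain of $f$. Dimensions and real parameters are unrestricted. Polynomials in $x$ are polynomials in its one-hot encoding.

**Embedding classes.** A *joint* embedding allows arbitrary scores and values. In an *additive* embedding, each is the sum of a symbol term and a position term. We divide the input into $b$ blocks of length $m$, so $n=bm$. A *blockwise* embedding depends only on the symbol and the block. For $b=1$ it uses no positional information.

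**Frequency rules.** The *profile* $z(x)$ lists the frequency of each symbol in each block. It lies in a product $Z$ of $b$ simplices, whose affine hull we identify with $\mathbb R^\kappa$, where $\kappa=b(k-1)$. A *rule* $U=(U_+,U_-)$ is a pair of disjoint, nonempty, relatively open subsets of $Z$. It defines the function $f_{U,m}$ that equals $\pm1$ when $z(x)\in U_\pm$ and is undefined otherwise. The rule $\operatorname{sign}p$ has $U_\pm=\{z\in Z:\pm p(z)>0\}$. A polynomial $q$ *respects* $U$ if it is not identically zero, $q\ge0$ on $U_+$, and $q\le0$ on $U_-$.

**Numerators.** Let $\mathcal C_{D,H}$ be the set of polynomials on $\mathbb R^\kappa$ of the form

$$\Pi=\sum_{\alpha\in\mathbb N^H,\ |\alpha|=D}P_\alpha\prod_{h=1}^H d_h^{\,D-\alpha_h},\qquad \deg P_\alpha\le D,\tag{1}$$

where each $d_h$ is affine and positive on $Z$. We write $Q=\prod_h d_h$. These polynomials have degree at most $DH$. Their coefficientwise closure $\overline{\mathcal C}_{D,H}$ is closed under scalar multiplication.

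**Lemma 2.1** (Normal form). *(a) For every layer, $Q^DF$ has the form (1) as a polynomial in $x$, with $d_h(x)=\sum_i r_h(x_i,i)$. (b) For every $\Pi\in\mathcal C_{D,H}$, some blockwise layer with $H$ heads and a degree-$D$ readout outputs $(\Pi/Q^D)(z(x))$.*

*Proof.* (a) Expanding $g$ expresses $F$ as a sum of products of at most $D$ ratios, each an affine function divided by some $d_h$. Pad every product to length $D$ with factors $d_1/d_1$.

(b) Write $d_h=\sum_{j,a}c_{ja}z_{ja}$, where $z_{ja}$ is the frequency of $a$ in block $j$. Positivity means $\sum_j\min_a c_{ja}>0$. Moving constants between blocks therefore makes every $c_{ja}$ positive. Use these numbers as weights, and choose values so that head $h$ writes $(1,z)/d_h(z)$ into its own coordinates. Each monomial of $P_\alpha$, divided by $\prod_h d_h^{\alpha_h}$, is a product of $D$ such coordinates. □

## 3 SYMMETRIZATION WITHOUT LOSS OF HEADS

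**Theorem 1** (Exact criterion). *For every rule $U$ and all $D,H\ge1$, the following are equivalent.*

*(i) For infinitely many $m$, a layer with $H$ heads, a joint embedding and a degree-$D$ readout computes $f_{U,m}$.*

*(ii) Some polynomial in $\overline{\mathcal C}_{D,H}$ respects $U$.*

*(iii) For every $m$, a layer with $H$ heads, a blockwise embedding and a degree-$D$ readout computes $f_{U,m}$.*

Let $\mathcal H_D(U)$ be the least such $H$, or $\infty$ if there is none. When finite, it is an upper bound on the head count of $f_{U,m}$ for all $m$, and it is the exact head count for all large $m$.

### 3.1 An extension lemma

Encode each position by one of the $k$ points $0,\mathbf e_{i1},\dots,\mathbf e_{i,k-1}$, where the $\mathbf e_{ia}$ are the unit vectors of $\mathbb R^{n(k-1)}$. Let $X$ be the set of encoded strings and $Y$ its convex hull. For $y\in Y$, write $x\sim y$ for the random string with independent positions and mean $y$.

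**Lemma 3.1** (Flat extensions). *Let $u:\mathbb R^{n(k-1)}\to\mathbb R^H$ be linear and let $E\ge1$. There are a set $J$ of at most $Cn^{2/3}$ positions and a vector space of polynomials, called* flat, *with the following properties.*

*(a) The product of a flat polynomial and a polynomial in $u$ is flat.*

*(b) Every polynomial agrees on $X$ with a flat polynomial of no larger degree.*

*(c) If $P$ is flat of degree at most $E$, and $y\in Y$ vanishes on $J$, then*

$$\big|P(y)-\mathbb E_{x\sim y}P(x)\big|\le Cn^{-1/3}\max_X|P|.$$

*The constant $C$ depends only on $k$, $H$ and $E$.*

*Proof.* The value of $C$ may change from line to line.

*Step 1: a tree of positions.* A *spanner* of a finite set of vectors is a basis of its span, chosen from the set, of maximum volume. By Cramer's rule, every vector of the set has coefficients in $[-1,1]$ in this basis. In one *round*, take a spanner of the vectors $u(\mathbf e_{ia})$ at all unused positions, and mark the at most $H$ positions that supply it as used.

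Put $L=\lceil n^{2/3}\rceil$ and take a complete binary tree of depth $K=E^2+1$. Visit its non-root nodes in order of decreasing depth, giving each the positions marked in the next $L$ rounds. Let $J$ be the set of all marked positions, and give the remaining positions to the root. Nodes may be empty.

Let $G$ be a non-leaf node. The $L$ spanners of its left child were chosen while the positions of $G$ were unused, and they occupy disjoint positions. Expand $u(\mathbf e_{ia})$, for $i\in G$, in each spanner and average the coefficient vectors. This gives a vector $s_{ia}$ supported on the left child. Define $s'_{ia}$ in the same way on the right child. Then

$$u(s_{ia})=u(s'_{ia})=u(\mathbf e_{ia}),\qquad \|s_{ia}\|_\infty,\ \|s'_{ia}\|_\infty\le 1/L.\tag{2}$$

Both vectors depend linearly on $u(\mathbf e_{ia})$. Taking a spanner of the vectors of $G$ itself, we can therefore write

$$s_{ia}=\sum_{l=1}^H c_{ial}\,\xi_l,\qquad s'_{ia}=\sum_{l=1}^H c_{ial}\,\xi'_l,\qquad |c_{ial}|\le1,\tag{3}$$

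where $\xi_l$ and $\xi'_l$ are supported on the respective children and have entries of size at most $1/L$.

*Step 2: flat polynomials.* Write $\partial_w$ for the derivative in direction $w$. Call $P$ flat if

$$\partial_{\mathbf e_{ia}-s_{ia}}\,\partial_{\mathbf e_{ia'}-s'_{ia'}}P=0\quad\text{for all non-leaf positions $i$ and all $a\le a'$.}\tag{4}$$

By (2), both directions lie in the kernel of $u$. This proves (a).

Call a monomial *simple* if it has degree at most one in the variables of each position. Let $\mathcal R$ be the ring of constant-coefficient differential operators modulo the operators in (4). We claim that the simple monomials are linearly independent in $\mathcal R$.

Build $\mathcal R$ by adjoining positions in order of decreasing depth. Leaf positions introduce no relations. For another position $i$, put $t_a=\partial_{\mathbf e_{ia}-s_{ia}}$ and $\delta_a=\partial_{s'_{ia}-s_{ia}}$. The $\delta_a$ belong to the ring $\mathcal R'$ already built, and the new relations are $t_at_{a'}=\delta_{a'}t_a$ for $a\le a'$. This table defines a commutative algebra on the free $\mathcal R'$-module with basis $1,t_1,\dots,t_{k-1}$. It is associative, since any triple product is the $t$ of the smallest index times the $\delta$'s of the other two. Hence $1$ and the $\partial_{\mathbf e_{ia}}$ are independent over $\mathcal R'$, which proves the claim.

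Differentiation identifies flat forms of degree $j$ with linear functionals on the degree-$j$ part of $\mathcal R$. So a flat form can have any prescribed coefficients on the simple monomials. Given a polynomial of degree $j$, subtract a flat form that matches its simple monomials of degree $j$. On $X$, a non-simple monomial equals zero or a monomial of lower degree. Induction on $j$ proves (b).

*Step 3: removing a repeated position.* For (c), it suffices by scaling to treat flat $P$ with $|P|\le1$ on $X$. Write $P(y)=\sum_{j\le E}B_j(y^{\otimes j})$ with $B_j$ symmetric.

A *probe* is a tensor $w=w_1\otimes\dots\otimes w_j$ in which each factor is supported on a single node and has entries in $[-1,1]$. Let $w^\circ$ be obtained from $w$ by zeroing every entry in which two indices share a position. A *split* takes two factors at a common node $G$ and places them at two different nodes among $G$ and its children. The other factors stay at their nodes, and the entries of all factors may change. We claim that, if no factor of $w$ is at a leaf, then

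$$B_j(w)=B_j(w^\circ)+\sum_\nu\gamma_\nu B_j(w^{(\nu)}),\qquad \sum_\nu|\gamma_\nu|\le Cn^{-1/3},\tag{5}$$

where each $w^{(\nu)}$ is a probe obtained from $w$ by a split.

By inclusion–exclusion, the indicator of a repeated position is a signed sum of nonempty products of indicators $\mathbf 1[i=i']$. Keep one indicator in each product. Write each of the others as $\mathbb E[\sigma_i\sigma_{i'}]$, using a fresh vector of independent random signs, and absorb the signs into the factors. Up to the order of the factors, $w-w^\circ$ is then a combination, of total weight at most $C$, of tensors

$$\Big(\sum_{i\in G}\theta_i\,\mathbf e_{ia}\otimes\mathbf e_{ia'}\Big)\otimes w',\qquad |\theta_i|\le1,\quad a\le a',$$

where $w'$ is a probe formed from the other factors. Inside $B_j$, equation (4) lets us replace $\mathbf e_{ia}\otimes\mathbf e_{ia'}$ by

$$s_{ia}\otimes\mathbf e_{ia'}+\mathbf e_{ia}\otimes s'_{ia'}-s_{ia}\otimes s'_{ia'}.$$

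By (3), the first term sums to $\sum_l\xi_l\otimes\sum_i\theta_ic_{ial}\mathbf e_{ia'}$. This is a combination of probes of total weight at most $H/L$, and so is the second term. The third sums to $\sum_{l,l'}(\sum_i\theta_ic_{ial}c_{ia'l'})\,\xi_l\otimes\xi'_{l'}$, of total weight at most $H^2n/L^2$. This proves (5).

*Step 4: splitting terminates.* Start with all factors at depth at most $t$, where $t+E\le K$. Consider a node $G$ of depth at least $t$ and a child $G'$. Whenever the subtree of $G'$ contains a factor, the subtree of $G$ contains strictly more factors. Indeed, only a split at $G$ can add a factor to the subtree of $G'$, and that split leaves one of its two factors outside this subtree.

There are at most $E$ factors, so none ever reaches depth $t+E$. Each split increases the sum of the depths, so repeated use of (5) stops after at most $EK$ steps. Let $M_j(t)$ and $M_j^\circ(t)$ be the suprema of $|B_j(w)|$ and $|B_j(w^\circ)|$ over probes of depth at most $t$. We have shown that

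$$M_j(t)\le C\,M_j^\circ(t+E).\tag{6}$$

*Step 5: bounding the forms.* We prove $M_j((j-1)E+1)\le C$ for $j=E,\dots,1$. Let $X'$ consist of the strings supported at depth at most $jE+1$. By induction, the parts of $P$ of degree above $j$ are bounded by $C$ on $X'$. Hence so is the sum of the remaining parts.

The expectation of that sum under $x\sim y$ is a polynomial of degree at most $j$, bounded by $C$ for $y\in\operatorname{conv}X'$. Its degree-$j$ part is $B_j((y^{\otimes j})^\circ)$. Interpolation on the segment from $0$ to $y$ bounds this part. Polarization then bounds $B_j((y_1\otimes\dots\otimes y_j)^\circ)$ for all $y_l\in\operatorname{conv}X'$. Each factor of a probe of depth at most $jE+1$ is $k-1$ times a difference of two such points. Thus $M_j^\circ(jE+1)\le C$, and (6) completes the induction. In particular, $M_j(1)\le C$ for every $j\ge1$.

Finally, let $y$ vanish on $J$ and let $x\sim y$. Then $y^{\otimes j}$ and $x^{\otimes j}$ are probes at the root, and independence gives $\mathbb E(x^{\otimes j})^\circ=(y^{\otimes j})^\circ$. One application of (5) to each proves (c). □

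### 3.2 Proof of the criterion

*Proof of Theorem 1.* Clearly (iii) implies (i).

*(i) implies (ii).* Take a layer for a large $m$, and let $\Pi_m=Q^DF$. It is nonzero on some string. Scale it so that $\max_X|\Pi_m|=1$, and choose the encoding so that a maximizer $x^*$ is the origin. Apply Lemma 3.1 with $E=DH$, taking for $u$ the linear parts of $d_1,\dots,d_H$. Replace each $P_\alpha$ in (1) by a flat extension. The result $\widetilde\Pi_m$ is flat, agrees with $\Pi_m$ on $X$, and still has the form (1).

For $z\in Z$ and $\varepsilon\in[0,1]$, draw a string as follows. Start from $x^*$. Independently at each position outside $J$, with probability $\varepsilon$, resample the symbol from the distribution that $z$ assigns to its block. Let $y(z,\varepsilon)$ be the mean of this string, and let $p_m(z,\varepsilon)$ be the expectation of $\Pi_m$.

The polynomial $p_m$ has degree at most $2E$, is bounded by $1$ on $Z\times[0,1]$, and satisfies $|p_m(z,0)|=1$. Along a subsequence, $p_m$ converges to a polynomial $p\not\equiv0$, and $z(x^*)$ converges to a point $z^*$.

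For fixed $\varepsilon$, the map $z\mapsto y(z,\varepsilon)$ is affine and takes $Z$ into $Y$, where every $d_h$ is positive. So $\widetilde\Pi_m(y(\cdot,\varepsilon))\in\mathcal C_{D,H}$. By Lemma 3.1(c), $p(\cdot,\varepsilon)\in\overline{\mathcal C}_{D,H}$.

Since $|J|=o(m)$, the profile of the random string converges in probability to $(1-\varepsilon)z^*+\varepsilon z$. If this point lies in $U_\pm$, then $\pm\Pi_m>0$ with probability tending to one. As $|\Pi_m|\le1$, it follows that $\pm p(z,\varepsilon)\ge0$. Let $(1-\varepsilon)^s$ be the largest power dividing $p$, and put

$$q(z)=\lim_{\varepsilon\uparrow1}\frac{p(z,\varepsilon)}{(1-\varepsilon)^s}.$$

Then $q$ is a nonzero member of $\overline{\mathcal C}_{D,H}$. It respects $U$ because $U_+$ and $U_-$ are open.

*(ii) implies (iii).* Let $q\in\overline{\mathcal C}_{D,H}$ respect $U$, and fix $m$. There are finitely many profiles. Choose $\varepsilon>0$ so that $(1-\varepsilon)z+\varepsilon Z\subseteq U_\pm$ for every profile $z\in U_\pm$. For generic $w\in Z$, all values $q((1-\varepsilon)z+\varepsilon w)$ are nonzero, and so have the correct signs. The same holds for any $\Pi\in\mathcal C_{D,H}$ close enough to $q$. The polynomial $z\mapsto\Pi((1-\varepsilon)z+\varepsilon w)$ belongs to $\mathcal C_{D,H}$, and Lemma 2.1(b) realizes it. □

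*Remark 3.2.* Let $\Sigma=\{0,1\}$, so that $Z=[0,1]^b$. Call an affine function *monotone* if its slopes are all nonnegative or all nonpositive. For an additive head, the sign of $r_h(1,i)-r_h(0,i)$ does not depend on $i$. Hence, if the layers in (i) are additive, the polynomial $q$ is a limit of numerators with monotone denominators.

## 4 HEADS AND BORDER WARING RANK

The *border Waring rank* of a form of degree $N$ is the least $R$ such that it is a limit of linear combinations of $R$ $N$-th powers of linear forms. For a form $q$ of degree $e$, define its *padded rank* $\mathrm R(q)$ as the supremum, over $N\ge e$, of the border Waring rank of $t^{N-e}q$, where $t$ is a new variable. The field is $\mathbb R$ unless stated otherwise.

A rule is *scale-invariant* if, after moving the origin to some interior point of $Z$, each $U_\pm$ is the intersection of $Z$ with an open cone. For such a rule, put

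$$W(U)=\min\{\mathrm R(q): q\text{ is a form that respects }U\},$$

with $W(U)=\infty$ if there is no such form.

### 4.1 Preliminary facts

Let $q\not\equiv0$ be a limit of numerators $\Pi_l\in\mathcal C_{D,H}$. Scale their denominators to have maximum $1$ on $Z$, and pass to a subsequence along which these converge. The limiting denominators are nonzero affine functions that are nonnegative on $Z$. Call $z_0\in\mathbb C^\kappa$ *regular* if none of them vanishes at $z_0$. Every interior point of $Z$ is regular.

Write $\operatorname{low}(q)$ for the lowest nonzero homogeneous part of $q$ around $z_0$. At a regular point, the Taylor coefficients of $F_l=\Pi_l/Q_l^D$ converge to those of $q/Q^D$. The lowest part of this limit is a nonzero multiple of $\operatorname{low}(q)$.

**Lemma 4.1** (Two powers per head). *If $D=1$ and $z_0$ is regular, then $\mathrm R(\operatorname{low}(q))\le2H+1$. The rank is taken over $\mathbb C$ if $z_0$ is not real.*

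*Proof.* In coordinates centered at $z_0$, each $F_l$ has the form $c+\sum_h\lambda_h/(1-\ell_h)$, with $\lambda_h$ and $\ell_h$ linear. Let $e=\deg\operatorname{low}(q)$ and fix $N\ge e$. The functions $\delta^{-e}F_l(\delta z)$ have the same form. By taking $\delta$ small and then $l$ large, we may assume that the Taylor polynomials of degree $N$ converge to a nonzero multiple of $\operatorname{low}(q)$.

The part of $F_l$ of degree $j\ge1$ is $F_{l,j}=\sum_h\lambda_h\ell_h^{j-1}$. Therefore

$$ct^N+\sum_{h=1}^H\lambda_h(t+\ell_h)^{N-1}=ct^N+\sum_{j=1}^N\binom{N-1}{j-1}t^{N-j}F_{l,j}$$

converges to a nonzero multiple of $t^{N-e}\operatorname{low}(q)$. Each term $\lambda L^{N-1}$ is the limit of $((L+\eta\lambda)^N-L^N)/(N\eta)$ as $\eta\to0$. □

The next lemma is the standard partial derivative bound (Nisan & Wigderson, 1997; Forbes et al., 2016). Write $\partial q$ for the span of the derivatives of $q$ of all orders, including order zero.

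**Lemma 4.2** (Derivatives). *Over $\mathbb R$ or $\mathbb C$, every nonzero form satisfies $\mathrm R(q)\ge\dim\partial q$. If $q$ has a factor with lexicographic leading monomial $z^a$, then the derivatives $\partial^\gamma q$ with $\gamma\le a$ are linearly independent, so $\dim\partial q\ge\prod_i(a_i+1)$.*

*Proof.* The derivatives of a fixed order of a combination of $R$ powers span at most $R$ dimensions. This bound is preserved under limits. With $e=\deg q$, the derivatives of order $e$ of $t^eq$ span $\partial q$ after setting $t=1$. For the second assertion, the leading monomial of $q$ is $z^{a'}$ with $a'\ge a$. The derivatives in question have the distinct leading monomials $z^{a'-\gamma}$. □

**Lemma 4.3** (Boundary factors). *In some affine coordinates let $p=Az_1+B$, where $A$ and $B$ are coprime polynomials in the other variables. Suppose $pq$ does not change sign near a real point at which $p=0$ and $A\ne0$. Then $p$ divides $q$.*

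*Proof.* Near that point $p$ changes sign across the graph $z_1=-B/A$, so $q$ vanishes on the graph. Division in $z_1$ shows that $p$ divides $A^jq$ for some $j$. Finally, $p$ and $A$ are coprime. □

**Lemma 4.4** (Rescaling). *Let $\lambda_h,\ell_h$ be real linear forms. The lowest nonzero Taylor part $q$ of $\sum_{h=1}^H\lambda_h/(1-\ell_h)$ belongs to $\overline{\mathcal C}_{1,H}$.*

*Proof.* Substitute $\delta z$ for $z$ and divide by $\delta^{\deg q}$. As $\delta\to0$, the denominators tend to $1$ and the cleared numerator tends to $q$. □

### 4.2 The characterization

**Theorem 2** (Heads and rank). *Every scale-invariant rule satisfies*

$$\mathcal H_1(U)\le W(U)\le2\,\mathcal H_1(U)+1.$$

*Proof.* If $q\in\overline{\mathcal C}_{1,H}$ respects $U$, then its lowest part at the origin also respects $U$. Theorem 1 and Lemma 4.1 give the second inequality.

For the first, let $q$ be a form of degree $e$ that respects $U$, and let $R=\mathrm R(q)$. We show that $q\in\overline{\mathcal C}_{1,R}$. Put $N=R(e+1)+R+e$. After a small perturbation, a border decomposition of $\binom Ne t^{N-e}q$ is a sequence of sums $\sum_{h\le R}c_h(t+\ell_h)^N$. Comparing coefficients gives, for $0\le j\le N$,

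$$\sum_hc_h\ell_h^{\,j}\longrightarrow\begin{cases}q&\text{if }j=e,\\0&\text{otherwise.}\end{cases}\tag{7}$$

To obtain positive denominators, we discard the $\ell_h$ that do not tend to zero. View each $\ell_h$ as a point of $\mathbb R^\kappa$. By (7), for every polynomial $\varphi$ of degree at most $N$, the sum $\sum_hc_h\varphi(\ell_h)$ has a limit that depends only on the degree-$e$ part of $\varphi$.

Pass to a subsequence in which each $\ell_h$ either tends to zero or is *far*, meaning that $\ell_h/\|\ell_h\|^2$ converges. Define

$$\chi(\xi)=\prod_{h\text{ far}}\Big(1-\big(\langle\xi,\ell_h\rangle/\|\ell_h\|^2\big)^{e+1}\Big).$$

This polynomial has convergent coefficients and degree at most $R(e+1)$. It vanishes at the far points, and multiplying by it does not change a degree-$e$ part. Replacing $c_h$ by $c_h\chi(\ell_h)$ therefore removes the far points and preserves (7) for $j\le R+e$.

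We may now assume that all $\ell_h\to0$. Put $Q=\prod_h(1-\ell_h)$ and $\Pi=Q\sum_hc_h/(1-\ell_h)$. Eventually $\Pi\in\mathcal C_{1,R}$. Since $\deg\Pi<R$ and $Q\to1$, equation (7) gives $\Pi\to q$. Theorem 1 completes the proof. □

## 5 EXACT HEAD COUNTS

For Boolean blocks, let $z_j\in[-\frac12,\frac12]$ be the *margin* of block $j$, namely its fraction of ones minus $\frac12$. The rule $\mathrm{XM}_T=\operatorname{sign}(z_1\cdots z_T)$ is the parity of $T$ majorities. For odd $m$ it defines a total Boolean function. Its threshold degree is $T$, since the product of the margins sign-represents it and $T$-bit parity is a restriction of it.

**Theorem 3** (Exact values).

*(i) $\mathcal H_1(\mathrm{XM}_T)=2^{T-1}$ for every $T\ge1$.*

*(ii) For one block over $k\ge2$ symbols with frequencies $z_1,\dots,z_k$, the rule $\operatorname{sign}\prod_{a<a'}(z_a-z_{a'})$ has $\mathcal H_1=k!/2$.*

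*(iii) For $2s$ Boolean blocks with $s\ge2$, the rule $\operatorname{sign}\sum_{j\le s}z_jz_{s+j}$ has $\mathcal H_1=s+1$.*

*Proof.* In each case, center the coordinates at the center of $Z$ and let $p$ be the form defining the rule. Let $q$ be any form that respects the rule. Lemma 4.3 shows that $p$ divides $q$. In (i) and (ii) it is applied to each linear factor, at an interior point off the other hyperplanes. In (iii) it is applied to $p$ itself.

(i) Lemma 4.2 gives $\mathrm R(q)\ge2^T$. By Theorem 2, $2\mathcal H_1+1\ge2^T$, and integrality gives $\mathcal H_1\ge2^{T-1}$. For the upper bound, apply Lemma 4.4 to

$$\sum_{S\subseteq[T-1]}\frac{(-1)^{T-1-|S|}\,z_T}{1-\sum_{j\in S}z_j}=(T-1)!\,z_1\cdots z_T+\text{higher-order terms}.\tag{8}$$

The identity holds because the alternating sum cancels every monomial that omits one of $z_1,\dots,z_{T-1}$.

(ii) In the coordinates $w_a=z_a-z_k$, the leading monomial of $p$ is $w_1^{k-1}w_2^{k-2}\cdots w_{k-1}$. Hence $2\mathcal H_1+1\ge k!$, and $\mathcal H_1\ge k!/2$.

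For the upper bound, treat $z_1,\dots,z_k$ as independent variables and put

$$G_j(\rho,z)=\sum_{\sigma\in S_k}\operatorname{sgn}(\sigma)\Big(\sum_a\rho_az_{\sigma(a)}\Big)^j.$$

This polynomial is alternating in $\rho$ and in $z$. It therefore vanishes for $j<\binom k2$ and equals $c\,p(\rho)p(z)$ for $j=\binom k2$. Here $c>0$, since only the identity permutation contributes to $\prod_a(\rho_az_a)^{k-a}$. Choose $\rho$ with $\rho_1=\rho_2$ and no other coincidence, so that $(\partial p/\partial\rho_1)(\rho)\ne0$. The degree-$j$ part of

$$\sum_{\sigma\in S_k}\frac{\operatorname{sgn}(\sigma)\,z_{\sigma(1)}}{1-\sum_a\rho_az_{\sigma(a)}}$$

is $\frac1j\,\partial G_j/\partial\rho_1$. Its lowest part is thus a nonzero multiple of $p$. The denominators coincide in pairs, so Lemma 4.4 applies with $k!/2$ heads.

(iii) If $q$ were constant along a nonzero direction, its factor $p$ would be too. Since $p$ is nondegenerate, the $2s$ first derivatives of $q$ are independent. Together with $q$ and $1$, they give $\dim\partial q\ge2s+2$. Hence $\mathcal H_1\ge s+1$. For the upper bound, apply Lemma 4.4 to $\sum_{j\le s}z_j/(1-z_{s+j})-\sum_{j\le s}z_j$. □

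*Remark 5.1.* The task in (ii) is invariant under all permutations of the positions. So the equality of head count and threshold degree for symmetric functions depends on the alphabet being small. With four symbols, the degree is at most $6$ and the head count is $12$.

## 6 AN EXPONENTIAL HEAD–DEGREE LAW

**Theorem 4.** *Let $1\le D\le T$ and $\tau=T/D$. If $D\ge T/2$, then $\mathcal H_D(\mathrm{XM}_T)=T-D+1$. If $D\le T/2$, then*

$$\frac{D\,2^\tau}{27(\tau+2)^2}\le\mathcal H_D(\mathrm{XM}_T)\le D\,2^\tau.$$

*Proof. Upper bounds.* Divide the blocks into $D$ groups of size at most $\lceil\tau\rceil$. By (8), the parity of each group takes at most $2^{\lceil\tau\rceil-1}\le2^\tau$ heads and a linear readout. Use separate coordinates for the groups and multiply the $D$ readouts.

If $D\ge T/2$, form $T-D$ pairs of blocks and leave $2D-T$ blocks single. One uniform head outputs all the margins. For a pair $(i,j)$, one further head outputs $z_i/(1-z_j)$, and subtracting $z_i$ leaves a number with the sign of $z_iz_j$. The readout multiplies these numbers and the single margins, which makes $D$ factors.

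*The bound $H\ge T-D+1$.* Let $q=\lim\Pi_l\in\overline{\mathcal C}_{D,H}$ respect the rule, with denominators normalized as in Section 4.1. By Lemma 4.3, $z_1\cdots z_T$ divides $q$. Put $s=T-H+1$, which we may assume is positive. Choose $w$ with $q(w)\ne0$ and $\|w\|_\infty<1/(2T+2)$.

For each $l$, the $H-1$ equations $d_h(z)/d_h(w)=d_1(z)/d_1(w)$ hold on some $s$-dimensional affine subspace through $w$. On that subspace, $\Pi_l$ is $d_1^{DH-D}$ times a polynomial of degree at most $D$. Pass to a subsequence along which the subspaces converge, say to $A$. Then

$$q|_A=P\cdot(d_1|_A)^{DH-D},\qquad P\not\equiv0,\quad\deg P\le D,$$

where $d_1$ now denotes the limiting denominator.

Take a spanner of the linear parts of $z_1,\dots,z_T$ on $A$. The $s$ chosen variables are coordinates on $A$. The point of $A$ at which they all vanish has norm at most $(s+1)\|w\|_\infty<\frac12$, so $d_1$ is positive there. Hence none of them divides $d_1|_A$, and all of them divide $P$. This gives $D\ge s$.

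*The exponential bound.* Let $D\le T/2$, so that $H>D$ by the previous bound. Expand at the origin. By Lemma 4.2, the $2^T$ derivatives $\partial^\gamma\operatorname{low}(q)$ with $\gamma\in\{0,1\}^T$ are independent. Comparing lowest parts shows that the corresponding derivatives of $q/Q^D$ are independent. So are those of $F_l$ for large $l$.

By (1), each of these derivatives of $F_l$ is a combination of functions $z^\nu/\prod_hd_h^{\beta_h}$, where $|\nu|\le D$, $|\beta|\le D+T$, and $\beta$ has at most $D$ nonzero entries. Using $\binom aD\le(3a/D)^D$, we obtain

$$2^T\le\binom{T+D}{D}\binom HD\binom{T+2D}{D}\le\Big(\frac{27(\tau+2)^2H}{D}\Big)^D.\qquad\square$$

## 7 ADDITIVE VERSUS JOINT EMBEDDINGS

**Theorem 5.** *Consider Boolean inputs and linear readouts.*

*(i) At every input length, a function computed by $H$ joint heads is computed by $H2^{H-1}$ additive heads.*

*(ii) Let $H\ge2$, and let $z_1,\dots,z_{2H}$ be the fractions of ones in $2H$ blocks. The total function*

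$$\operatorname{sign}\Big(\sum_{h=1}^H\frac1{2+z_{2h-1}-z_{2h}}-\frac H{\sqrt2}\Big)$$

*is computed by $H$ joint heads. For all large $m$, it requires at least $2^{H-2}$ additive heads.*

*Proof.* (i) One additive head can output any ratio $(N_0+\sum_iN_ix_i)/(c+\sum_iw_ix_i)$ with $c>0$ and all $w_i>0$; compare Viswanathan et al. (2026). To see this, use weights $\rho_i\lambda^{x_i}$ and values $\pi_i+\theta x_i$, where

$$\lambda=1+\frac{\sum_iw_i}{c},\quad\rho_i=\frac{w_i}{\lambda-1},\quad\theta=\frac{\sum_iN_i-(\lambda-1)N_0}{\lambda c},\quad\pi_i=\frac{N_i/\rho_i-\lambda\theta}{\lambda-1}.$$

By Lemma 2.1(a), the joint layer has the sign of a sum of $H$ products $L_1\cdots L_H$ of affine functions. Put $d_0=1+\sum_ix_i$. By (8), as $\delta\to0$,

$$\delta^{1-H}\sum_{S\subseteq[H-1]}\frac{(-1)^{H-1-|S|}L_H}{d_0-\delta\sum_{j\in S}L_j}\longrightarrow(H-1)!\,\frac{L_1\cdots L_H}{d_0^H}.$$

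For small $\delta$, every term on the left is an additive head. Sum over the $H$ products and take $\delta$ small enough to preserve the finitely many signs.

(ii) The function is total because $H/\sqrt2$ is irrational, and Lemma 2.1(b) computes it with $H$ heads. Suppose $H'$ additive heads suffice for infinitely many $m$. By Remark 3.2, the rule is respected by a limit $q\in\overline{\mathcal C}_{1,H'}$ of numerators with monotone denominators.

Include the functions $a_h=2+z_{2h-1}-z_{2h}$ in a system of affine coordinates. The rule is the sign of

$$p=\sum_h\prod_{h'\ne h}a_{h'}-\frac H{\sqrt2}\prod_ha_h=Aa_1+B,\qquad B=a_2\cdots a_H.$$

No $a_h$ with $h\ge2$ divides $A$, so $A$ and $B$ are coprime. At an interior point with every $a_h=\sqrt2$, we have $p=0$ and $A\ne0$. By Lemma 4.3, $p$ divides $q$.

Now take the complex point with $z_{2h-1}=\mathrm i$ and $z_{2h}=2+\mathrm i$ for all $h$. The imaginary part of a real affine function at this point is the sum of its slopes. So no nonzero monotone function vanishes there, and the point is regular.

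All the $a_h$ vanish at this point. Hence $\operatorname{low}(q)$ is divisible by $\operatorname{low}(p)=\sum_h\prod_{h'\ne h}a_{h'}$, whose leading monomial is $a_1\cdots a_{H-1}$. Lemmas 4.1 and 4.2 give $2H'+1\ge2^{H-1}$, and so $H'\ge2^{H-2}$. □

## 8 RELATED WORK

**Head complexity.** The representation of a head as a ratio of affine functions appears in Kozachinskiy et al. (2026) and Hsu (2026). Exact results for parity and for symmetric functions of bits are due to Hsu & Xu (2026), Rajaraman et al. (2026), Viswanathan et al. (2026) and Anonymous (2026), whose model we use. Rajaraman et al. also show by counting that almost all $n$-bit functions need $\Omega(2^n/n^2)$ heads. Tesfaye et al. (2026) and Yu et al. (2026) prove head separations for other tasks.

**Symmetrization.** Minsky & Papert (1969) reduce a symmetric problem to a polynomial in the counts without increasing its degree. Theorem 1 also retains the $H$ denominators, at the price of a limit in the input length. The maximum-volume bases in its proof are the barycentric spanners of Awerbuch & Kleinberg (2008).

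**Waring rank.** The algebraic tools in Section 4 are classical. Landsberg & Teitler (2010) determine the border rank of heavily padded monomials, and Forbes et al. (2016) use leading monomials to bound the complexity of all multiples of a polynomial. Our removal of far points is a real, elementary version of the separation of a border decomposition into local parts (see Dutta et al., 2024). The alternating sums in Theorem 3(ii) follow the decompositions of Vandermonde determinants by Teitler & Woo (2015).

**Products in shallow networks.** Lin et al. (2017) show by Taylor expansion that one hidden layer of smooth neurons needs $2^T$ neurons to reproduce a product of $T$ real numbers. This is the closest analogue of Theorem 3(i). Their network must match the polynomial itself. Our layer need only match signs on a finite set of strings, and may treat every position differently.

## REFERENCES

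Anonymous. Threshold degree and the head complexity of single-layer attention. Manuscript under review, 2026.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74, 2008.

P. Dutta, F. Gesmundo, C. Ikenmeyer, G. Jindal, and V. Lysikov. Fixed-parameter debordering of Waring rank. arXiv:2401.07631, 2024.

M. Forbes, A. Shpilka, I. Tzameret, and A. Wigderson. Proof complexity lower bounds from algebraic circuit complexity. In *CCC*, 2016.

J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65, 2002.

D. Hsu. Lower bounds for one-layer transformers that compute parity. arXiv:2605.12171, 2026.

D. Hsu and M. Xu. Attention-based representations for multi-task computation. arXiv:2608.04243, 2026.

A. Kozachinskiy, T. Steifer, and P. Wałęga. Parity, sensitivity, and transformers. arXiv:2602.05896, 2026.

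J. M. Landsberg and Z. Teitler. On the ranks and border ranks of symmetric tensors. *Foundations of Computational Mathematics*, 10, 2010.

H. Lin, M. Tegmark, and D. Rolnick. Why does deep and cheap learning work so well? *Journal of Statistical Physics*, 168, 2017.

M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

N. Nisan and A. Wigderson. Lower bounds on arithmetic circuits via partial derivatives. *Computational Complexity*, 6, 1997.

R. Rajaraman, R. Sundaram, and A. Tesfaye. The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046, 2026.

Z. Teitler and A. Woo. Power sum decompositions of defining equations of reflection arrangements. *Journal of Algebraic Combinatorics*, 41, 2015.

A. Tesfaye, Z. Kujawa, R. Rajaraman, and R. Sundaram. Two (narrow) heads are better than (an arbitrarily wide) one. In *ICLR*, 2026.

A. Vaswani et al. Attention is all you need. In *NeurIPS*, 2017.

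K. Viswanathan, P. Dimitrov, S. Rocca, and S. Sirikonda. Formally verified autoresearch for analyzing the expressivity of multi-head attention. arXiv:2610.25341, 2026.

P. Yu, H. Jiang, Z. Bao, R. Yu, and Q. Li. The effect of attention head count on transformer approximation. In *ICLR*, 2026.

## A A BOUND AT EVERY BLOCK LENGTH

We use the theorem of Forster (2002) that a real matrix with strict sign pattern $(-1)^{\langle\alpha,\beta\rangle}$, indexed by $\alpha,\beta\in\{0,1\}^T$, has rank at least $2^{T/2}$.

**Proposition A.1.** *There is an absolute constant $c>0$ such that, for all $T$ and all odd $m$, every layer with a linear readout that computes the parity of $T$ majorities of $m$ bits has $H\ge c\min\{\sqrt m,2^{cT}\}$.*

*Proof.* Put $s=2H^2+H$. We may assume $m\ge8s+1$. Fix equally many zeros and ones in each block so that $8s+1$ positions remain free, and let $n=T(8s+1)$. Below, $\mathrm{poly}$ denotes a polynomial in $H$ and $T$.

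Write $F=\sum_hN_h/d_h=\Pi/Q$. For each head in turn, find the free position and symbol of largest weight, and fix that position to that symbol. Each $d_h$ now varies by a factor of at most $n$. Rescale so that $1/n\le d_h\le1$.

We have $\Pi=\varphi\circ u$, where $u$ collects the $2H$ linear parts of the $N_h$ and $d_h$, and $\deg\varphi\le H$. Run $H$ rounds of spanner selection as in Lemma 3.1, obtaining sets $J_1,\dots,J_H$ in this order. Write an input as $(x,\omega)$, with $\omega$ on these sets and $x$ on the other free positions. Define

$$\mu(x)=\max_\omega|\Pi(x,\omega)|,\qquad M=\max_\omega\sup\{|\Pi(y,\omega)|:y\text{ complex},\ \|y\|_\infty\le2\}.$$

We claim that $M\le2^{\mathrm{poly}}\mu(x)$ for every Boolean $x$. Fix $(x,\omega)$ and expand $\varphi(u(x,\omega)+v)=\sum_jB_j(v^{\otimes j})$ with $B_j$ symmetric. Let $v_i$ be the change in $u$ caused by flipping position $i$. We bound $B_j(v_{i_1}\otimes\dots\otimes v_{i_j})$, for $i_l\in J_{H-j+l}$, by downward induction on $j$.

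The $j$-fold difference of $\Pi$ along these positions has size at most $2^j\mu(x)$. It equals $j!$ times the desired quantity, plus terms of orders $j'>j$ that contain all $j$ vectors and $j'-j$ repetitions. Expand the repetitions in the earlier spanners $J_{H-j'+1},\dots,J_{H-j}$, one in each. The induction hypothesis bounds these terms, with a loss of $H^{O(H)}$ per step. Finally, the vector at any position of $x$ can be expanded in every spanner with coefficients in $[-1,1]$. This proves the claim.

In block $j$, set $3s$ positions of $x$ to $\alpha_j$, another $3s$ to $\beta_j$, and the rest to zero. At most $s$ positions were fixed for the heads or placed in $\omega$, so the majority of the block is $\alpha_j\beta_j$ for every $\omega$. Thus $\sum_\omega F(x,\omega)$ has sign $(-1)^{T+\langle\alpha,\beta\rangle}$ and size at least $\mu(x)\ge2^{-\mathrm{poly}}M$.

On the disc $y=\frac12\mathbf 1+\zeta(x-\frac12\mathbf 1)$ with $|\zeta|\le1+\frac1{2n}$, we have $|d_h|\ge\frac1{2n}$, and so $|F|\le(2n)^HM$. By Cauchy's estimate, we can replace each $F(\cdot,\omega)$ by its Taylor polynomial of some degree $K=\mathrm{poly}$ at $\frac12\mathbf 1$ without changing the sign of the sum.

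The new sum has the form $\sum_h\big(\psi_h(\ell_h)+\lambda_h\chi_h(\ell_h)\big)$. Here $\psi_h$ and $\chi_h$ are univariate polynomials of degree at most $K$, and $\lambda_h$ and $\ell_h$ are the linear parts of $N_h$ and $d_h$ in $x$, which do not depend on $\omega$. Each linear part is a function of $\alpha$ plus a function of $\beta$. The resulting matrix has rank at most $3H(K+1)$. Forster's theorem gives $\mathrm{poly}\ge2^{T/2}$, and the proposition follows. □
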